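# The Exact Error Exponent of Tanh Random Feature Collocation at Independent Points for Analytic Linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for random feature collocation leave the exponential rate undetermined, so they cannot compare sampling densities. We determine the worst-case rate in every dimension $d$ for tanh features with parameters in a symmetric convex body. Such features are holomorphic on an explicit domain $D\subset\mathbb C^d$. We consider stable scalar linear problems with coefficients holomorphic on $D$ and a piecewise analytic boundary. The ridge parameter is exponentially small, and the feature count grows faster than the number $N$ of interior points. Let these points be independent with a law $p$ that has a continuous potential, for example any bounded density. Over a ball of solutions holomorphic on $D$, the worst-case residual is then $\exp(N^{1/d}(v_p+o(1)))$ in measure, where $v_p$ solves the complex Monge–Ampère equation with right-hand side $p$. The maximum of $v_p$ on the physical domain gives the error exponent, and no method using the same data improves it. We also prove a sharp threshold for ridge residual-Christoffel sampling. For classes of analytic solutions, $1+\varepsilon$ independent points per effective dimension reach an error exponent that no method reaches with $1-\varepsilon$ linear measurements per effective dimension. If the data errors are as large as the target error, no constant oversampling from a fixed bounded density reaches it.

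## 1 Introduction

After its features are drawn, the random feature method (RFM) [8] solves a linear partial differential equation (PDE) by fitting finitely many residual equations. For analytic problems one expects an error of the form $\exp(-\Gamma N^{1/d})$ from $N$ equations. Choosing a collocation density therefore means asking how $\Gamma$ depends on it. Estimates that allow logarithmic or even constant oversampling cannot answer this question, because multiplying $N$ by $C$ multiplies the exponent by $C^{1/d}$.

Consider $Lu=f$ in $\Omega\subset\mathbb R^d$ and $Bu=g$ on $\partial\Omega$, with trial functions
$$
u_c(x)=\sum_{m=1}^M c_m\tanh(\theta_m\cdot X),\qquad X=(x,1). \tag{1}
$$
Linghu and Wang [20] proposed to draw the interior points from the Christoffel density of the operator-applied features. They proved concentration of the regularized residual Gram once $N\gtrsim d_\gamma\log M$, where $d_\gamma$ is the ridge effective dimension. Their experiments show accuracy gains with only a few points per retained direction. Their theorems do not cover that regime and do not bound the PDE error.

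Approximation rates for random features are due to Ming and Yu [21] for Fourier features and to Fu and Wang [14] for sigmoidal features. The closest collocation result is that of Chen, Luo and Peng [9]. For general activations and solutions in the feature kernel's native space, they bound the squared residual above by an eigenvalue of index about $N/\log N$, and below by the eigenvalue of index $N+1$. For analytic activations their upper bound is $\exp(-c(N/\log N)^{1/d})$. In general sampling theory, weighted least squares at independent points has the same logarithm [10]. Subsampling removes it but leaves a constant oversampling factor [12].

Sharp exponents are known in complex approximation. In one variable they follow from Blaschke products and Green potentials [26]. In several variables, the Kolmogorov widths of holomorphic classes were determined by Zakharyuta and Nivoche [23] and by Bandtlow and Nivoche [2]. Monge–Ampère measures also describe Fekete points [5] and interacting Gibbs ensembles [4]. These results concern optimal functionals or mutually repelling points. Independent points do not repel, and for $d\ge2$ no product formula describes the functions that vanish on them.

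We show that independence can replace the product formula. A leave-one-out argument proves that most sample points form an interpolating set, with subexponential constant, for the weight given by their own error function. Two dimension counts then identify that weight. The counts follow Landau's method [18], in the Bergman-kernel form used in [19, 2].

Our results hold under assumptions (A1)–(A3) below, with $M/N\to\infty$ and an exponentially small ridge.

1. **Fixed sampling laws.** For independent points with an admissible law $p$, the worst-case residual over a ball of solutions holomorphic on $D$ has the logarithmic profile $N^{1/d}v_p$, where
$$
(dd^cv_p)^d=(2\pi)^d\,d!\;p\ \text{ in }D,\qquad v_p\to0\ \text{ at }\partial D\cup\{\infty\}.
$$
The error exponent is $\Gamma(p)=-\max_{\overline\Omega}v_p$, and it is optimal for the given data (Theorem 9). Exactly one admissible law maximizes it, and that law has no bounded density (Proposition 10).
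2. **Residual-Christoffel sampling.** At the level of worst-case error exponents on analytic classes, $(1+\varepsilon)d_\gamma$ independent points suffice and $(1-\varepsilon)d_\gamma$ arbitrary linear measurements do not. With inexact data, no constant multiple of $d_\gamma$ uniform points suffices (Theorem 12).
3. **Holomorphic functions with random zeros.** The first result rests on a limit theorem that does not involve features and holds on every bounded hyperconvex domain (Theorem 8).

Section 2 sets up the problem and the solution classes. Section 3 defines the sampling rules and reduces their analysis to an extremal problem. Section 4 contains the convergence theory, and Section 5 concludes. Auxiliary proofs are in Appendix A.

## 2 Problem formulation and holomorphic solution classes

Functions and coefficient vectors may be complex. We write $\mathcal O(\cdot)$ for holomorphic functions, "psh" for plurisubharmonic, and "whp" for "with probability tending to one". Constants do not depend on the asymptotic parameters $N,M,t,\tau$.

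### 2.1 Model problem and trial space

Let $\Omega$ be a bounded Lipschitz domain and $\mu$ its normalized volume. Let $\Theta\subset\mathbb R^{d+1}$ be an origin-symmetric convex body. The parameters $\theta_m$ in (1) are independent, with a law $\rho$ on $\Theta$ whose density is bounded below by a positive constant. This includes the uniform law on a box used in [20]. Put $\|c\|_M=\sqrt M\,\|c\|_2$ and
$$
D=\{z\in\mathbb C^d:\ \theta\cdot(z,1)\ne i\pi/2\ \text{ for all }\theta\in\Theta\}.
$$
By symmetry and convexity of $\Theta$, no feature has a pole in $D$. The functions $u_c$ with $\|c\|_M\le1$ are therefore locally bounded on $D$, uniformly in $M$ and in the realization.

We make three assumptions.

- **(A1)** $L=\sum_{|\alpha|\le m_L}a_\alpha\partial^\alpha$ has coefficients that are holomorphic on $D$ and real on $\Omega$. Some $a_\alpha$ with $|\alpha|=m_L$ is not identically zero.
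- **(A2)** $\partial\Omega$ is a finite union of patches $Y([0,1]^{d-1})$, where each $Y$ is an analytic embedding of a neighborhood of the cube. On each patch, $B$ is a differential operator whose coefficients are analytic near the cube.
- **(A3)** Every $u$ analytic near $\overline\Omega$ satisfies $\|u\|_{L^2(\mu)}\le C(\max_{\overline\Omega}|Lu|+\max_{\partial\Omega}|Bu|)$.

Assumption (A3) holds for uniquely solvable Dirichlet problems of uniformly elliptic second-order operators. Thus Poisson, nonresonant Helmholtz and convection–diffusion problems with entire coefficients are covered on boxes, L-shapes and annuli. We write $r$ for the largest order in $L$ and $B$.

### 2.2 Potentials of sampling laws and solution classes

For a locally bounded psh function $v$, put
$$
\mathfrak m(v)=\frac{(dd^cv)^d}{(2\pi)^d\,d!},\qquad dd^c=2i\partial\bar\partial .
$$
A domain is *hyperconvex* if it has a continuous negative psh function that tends to zero as $z$ leaves every compact subset. A compactly supported probability measure $p$ on such a domain is *admissible* if $p=\mathfrak m(v_p)$ for a function $v_p$ of this kind. The comparison principle makes $v_p$ unique. For $d=1$, it is the negative Green potential of $p$.

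Let $U$ be the supremum of the psh functions on $D$ that are at most $1$ on $D$ and at most $0$ on $\overline\Omega$. Define
$$
\Gamma_*=\mathfrak m(U)(D)^{-1/d},\qquad p_*=\Gamma_*^d\,\mathfrak m(U),\qquad D_s=\{U<s\}\quad(0<s\le1).
$$
Thus $D_1=D$. Our solution classes are
$$
\mathcal B_s=\Big\{u\in\mathcal O(D_s):\ \int_{D_s}|u|^2\prod_{j=1}^d(1+|z_j|^2)^{-2}\,dV\le1\Big\}.
$$

**Lemma 1 (Geometry of $D$).**

(a) For large $R$, the map $\iota(z)=((z_j-iR)^{-1})_{j\le d}$ sends $D$ biholomorphically onto a bounded hyperconvex domain. Moreover $|z_j-iR|\asymp1+|z_j|$ on $D$.

(b) $U$ is continuous and psh, its zero set is $\overline\Omega$, and $D_s\Subset D$ for $s<1$. The law $p_*$ is supported in $\overline\Omega$ and is admissible, with potential $\Gamma_*(U-1)$.

(c) Every probability measure with a bounded density on $\Omega$ is admissible.

(d) The law $p_*$ does not have a bounded density.

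The proof is in Appendix A. By (a), the norm defining $\mathcal B_1$ is equivalent to the Bergman norm of $\iota(D)$. By (b), every function analytic near $\overline\Omega$ is a multiple of an element of some $\mathcal B_s$.

### 2.3 Known results used below

We use standard pluripotential theory [3, 15, 17]: the comparison and domination principles, the Chern–Levine–Nirenberg inequality, weak continuity of $\mathfrak m$ under uniform limits, Hartogs' lemma, and Richberg's smoothing theorem. We also use Hörmander's $\bar\partial$ estimate [16] and the following five results.

**(F1) Bergman densities** ([13]; [2, Theorem 2.3]). Let $w$ be bounded, smooth and strictly psh on a bounded pseudoconvex domain. For holomorphic $g$ put $\|g\|_{tw}^2=\int|g|^2e^{-2tw}dV$, and let
$$
b_t(z)=\sup_{\|g\|_{tw}\le1}|g(z)|^2e^{-2tw(z)} .
$$
As the integer $t$ tends to infinity, $t^{-d}b_t$ stays locally bounded and converges pointwise to the density of $\mathfrak m(w)$.

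**(F2) Widths** [2, Theorem 1.1 and (4)–(5)]. For $s<1$, the $n$th Kolmogorov and Gelfand numbers of the restriction $H^\infty(D_s)\to C(\overline\Omega)$ equal $\exp(-(s\Gamma_*+o(1))n^{1/d})$. This is the cited theorem for the strictly hyperconvex domain $D_s$, in which the relative extremal function of $\overline\Omega$ is $U/s-1$.

**(F3) Remez inequality** [6]. Let $Q\subset\mathbb R^n$ be a convex body, and let $E\subset Q$ have relative volume at most $\eta\le1/2$. Every polynomial $q$ of degree $k$ satisfies $\sup_Q|q|\le\exp(C_nk\eta^{1/(2n)})\sup_{Q\setminus E}|q|$.

**(F4) Monotonicity** (integration by parts in [7]). On a bounded hyperconvex domain, let $v\le v'$ be bounded psh functions with zero boundary limits and finite Monge–Ampère mass. Then $\int(-\phi)\,d\mathfrak m(v')\le\int(-\phi)\,d\mathfrak m(v)$ for every bounded psh $\phi\le0$.

**(F5) Subsolutions** [22]. On a bounded strictly pseudoconvex domain, suppose $p\le\mathfrak m(\phi)$, where $\phi$ is psh, Hölder continuous on the closure, and zero on the boundary. Then $\mathfrak m(v)=p$ has a continuous psh solution with zero boundary values.

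**Lemma 2 (Local inequalities).** Let $g$ be holomorphic and bounded by $H$ on a fixed complex neighborhood of $\overline\Omega$. For every $k\ge1$,
$$
\|g\|_{C^r(\overline\Omega)}\le Ck^C\big(\|g\|_{L^2(\mu)}+2^{-k}H\big), \tag{2}
$$
$$
|g(x)|\le C_\zeta k^{d/2}\big(\|g\|_{L^2(\mu)}+2^{-k}H\big)\quad\text{if }x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)\ge\zeta, \tag{3}
$$
$$
\max_{\overline\Omega}|g|\le Ce^{Ck\mu(E)^{1/(2d)}}\Big(\sup_{\Omega\setminus E}|g|+2^{-k}H\Big)\quad\text{if }\mu(E)\text{ is small enough}. \tag{4}
$$

*Proof.* Each $x\in\overline\Omega$ is a vertex of a parallelepiped in $\overline\Omega$ congruent to a fixed small one. On it, the Taylor polynomial of degree $k$ at $x$ approximates $g$ in $C^r$ within $C2^{-k}H$. The Markov and Nikolskii inequalities give (2), and (F3) gives (4). For (3), use a cube centered at $x$ and the fact that the orthonormal Legendre polynomials are uniformly bounded at the midpoint. ∎

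## 3 Sampling strategies

### 3.1 The least-squares system and two interior rules

The ridge parameter is $e^{-2\tau}$, where $\tau\to\infty$. On each boundary patch we use a tensor Chebyshev grid with $\lceil\tau\log\tau\rceil$ nodes per direction. This gives $N_b=o(\tau^d)$ boundary points $y_j$. The computed solution is $\hat u=u_{\hat c}$, where $\hat c$ minimizes
$$
\sum_{i=1}^N\omega_i|Lu_c(x_i)-f_i|^2+\frac1{N_b}\sum_{j=1}^{N_b}|Bu_c(y_j)-g_j|^2+e^{-2\tau}\|c\|_M^2 . \tag{5}
$$
The data $f_i,g_j$ are the values $Lu(x_i),Bu(y_j)$. They are exact unless an error bound is stated.

*Fixed-law sampling* draws the $x_i$ independently from a law $p$ on $\overline\Omega$, independently of the features, and sets $\omega_i=1/N$.

*Ridge residual-Christoffel sampling* is the rule of [20]. Let $\psi(x)\in\mathbb R^M$ have entries $\psi_m(x)=L\tanh(\theta_m\cdot X)$, and put
$$
G=\int\psi\psi^\top d\mu,\quad \gamma=Me^{-2\tau},\quad K_\gamma=\psi^\top(G+\gamma I)^{-1}\psi,\quad d_\gamma=\int K_\gamma\,d\mu .
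$$
Given the features, the $x_i$ are independent with law $K_\gamma\mu/d_\gamma$, and $\omega_i=d_\gamma/(NK_\gamma(x_i))$. Note that $K_\gamma(x)$ is the maximum of $|Lu_c(x)|^2$ over the unit ball of the Hilbert norm
$$
\|c\|_\gamma^2=\|Lu_c\|_{L^2(\mu)}^2+e^{-2\tau}\|c\|_M^2 .
$$

### 3.2 Reduction to an extremal problem

The features approximate holomorphic functions without loss in the exponent.

**Proposition 3 (Approximation).** Let $M/\tau^d\to\infty$, $s\in(0,1]$ and $\varepsilon>0$. Then whp every $u\in\mathcal B_s$ has a coefficient vector $c$ with
$$
\|c\|_M\le e^{(1-s+\varepsilon)\tau},\qquad \|u-u_c\|_{C^r(\overline\Omega)}\le e^{-(s-\varepsilon)\tau}.
$$
The same holds for any fixed locally bounded subset of $\mathcal O(D_s)$ in place of $\mathcal B_s$.

The proof is in Appendix A.

**Lemma 4 (Error reduction).** In the setting of Proposition 3, suppose that $\min_i\omega_i\ge\tau^{-C}$ and $\mathbb E\sum_i\omega_i\le1$. Put
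$$
P(x)=\max\{|Lu_c(x)|:\ \|c\|_M\le1,\ |Lu_c(x_i)|\le e^{-\tau}\text{ for all }i\le N\}.
$$
Then whp, for all $u\in\mathcal B_s$ and all data errors bounded by $e^{-s\tau}$,
$$
|L(u-\hat u)|\le e^{(1-s+\varepsilon)\tau}(P+e^{-\tau})\ \text{ on }\overline\Omega,\qquad
\|u-\hat u\|_{L^2(\mu)}\le e^{(1-s+\varepsilon)\tau}\Big(\max_{\overline\Omega}P+e^{-\tau}\Big).
$$

*Proof.* Take $c$ from Proposition 3 with $\varepsilon/2$, and put $H=e^{(1-s+\varepsilon/2)\tau}$. Whp $\sum_i\omega_i\le\tau$. The objective (5) is then at most $C\tau H^2e^{-2\tau}$ at $c$, and hence also at $\hat c$. So $c'=\hat c-c$ satisfies $\|c'\|_M\le\tau^CH$, and all the values $Lu_{c'}(x_i)$ and $Bu_{c'}(y_j)$ are bounded by $\tau^CHe^{-\tau}$. It follows that $|Lu_{c'}|\le\tau^CHP$.

On each patch, Chebyshev interpolation of $Bu_{c'}$ has Lebesgue constant $O(\log^{d-1}\tau)$ and error $o(e^{-\tau})\|c'\|_M$. Hence $\max_{\partial\Omega}|Bu_{c'}|\le\tau^CHe^{-\tau}$. Add the bounds for $u-u_c$ and apply (A3). ∎

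## 4 Convergence theory

Sections 4.1 and 4.2 concern holomorphic functions only. Let $\mathcal D\subset\mathbb C^d$ be a bounded domain and $S\subset\mathcal D$ a compact set. Along a sequence with $t\to\infty$ and $N\asymp t^d$, we are given:

- independent points $x_1,x_2,\dots$ with law $p_t$ on $S$;
- nonrandom compact sets $\mathcal F_t\subset\mathcal O(\mathcal D)$ containing $0$, whose union is locally bounded;
- tolerances $0\le\sigma_t\le e^{-At}$, with $A>0$ fixed.

For a finite index set $I$, define
$$
P_I(z)=\max\{|g(z)|:\ g\in\mathcal F_t,\ |g(x_i)|\le\sigma_t\text{ for }i\in I\},\qquad \ell_I=\max(t^{-1}\log P_I,\,-A).
$$
The function $\ell_I$ is continuous and psh, and it decreases as $I$ grows. It satisfies $-A\le\ell_I\le o(1)$ locally uniformly. We write $[n]=\{1,\dots,n\}$.

### 4.1 Independent points are almost interpolating

Let $\phi^\varrho$ denote the convolution of $\phi$ with a smooth radial probability kernel of radius $\varrho$. If $\phi$ is psh, then $\phi^\varrho\ge\phi$. We call $(p_t)$ *regular* if, for every neighborhood of $S$,
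$$
\lim_{\varrho\to0}\ \limsup_{t\to\infty}\ \sup_\phi\int(\phi^\varrho-\phi)\,dp_t=0, \tag{6}
$$
where $\phi$ ranges over the psh functions with $|\phi|\le1$ on that neighborhood.

**Lemma 5 (Admissible laws are regular).** A fixed admissible law $p$ is regular. Consequently, locally uniformly bounded psh functions that converge in $L^1_{\rm loc}$ converge in $L^1(p)$.

*Proof.* Let $\chi$ be a smooth cutoff that equals one near $S$ and is supported in the given neighborhood. Let $v'$ be a smooth psh approximation of $v_p$ near $\operatorname{supp}\chi$. The product $\chi\phi$ is a difference of uniformly bounded psh functions. Integration by parts and the Chern–Levine–Nirenberg inequality give
$$
\Big|\int\chi\phi\,d\big(\mathfrak m(v_p)-\mathfrak m(v')\big)\Big|\le C\sup|v_p-v'|,
$$
and the same bound holds for $\phi^\varrho$. The measure $\mathfrak m(v')$ has a bounded density, and $\int\chi(\phi^\varrho-\phi)\,dV=\int(\chi^\varrho-\chi)\phi\,dV\to0$ uniformly in $\phi$. This proves (6). The last claim follows because $L^1_{\rm loc}$ convergence implies locally uniform convergence of the convolutions. ∎

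**Lemma 6 (Leave-one-out interpolation).** Let $(p_t)$ be regular, let $Q$ be compact with $S\subset Q\subset\mathcal D$, and let $\delta\in(0,1)$. There are $\varrho\in(0,\delta)$ and nonrandom integers $n=N+o(N)$ for which the following holds with probability at least $1-\delta$ when $t$ is large. One may require either $n\le N$ or $n\ge N$.

Put $h=\ell_{[n]}^\varrho$. There are a set $I\subset[n]$ with $|I|\ge(1-\delta)n$ and functions $g_i\in\mathcal F_t$, $i\in I$, such that
$$
|g_i|\le e^{t(h+\delta)}\ \text{ on }Q,\qquad |g_i(x_j)|\le\sigma_t\ \text{ for }j\in[n]\setminus\{i\}, \tag{7}
$$
$$
|g_i(x_i)|\ge e^{t(h(x_i)-\delta)}\quad\text{whenever }h(x_i)>-A+\delta. \tag{8}
$$

*Proof.* Let $Q_1\subset\mathcal D$ be a compact neighborhood of $Q$. The numbers $\Phi(n)=\mathbb E\int_{Q_1}\ell_{[n]}\,dV$ are nonincreasing in $n$ and bounded uniformly in $t$. So among the $\lfloor\sqrt N\rfloor$ integers next to $N$ on either side, one satisfies $\Phi(n-1)-\Phi(n)\le CN^{-1/2}$.

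Write $\ell_i=\ell_{[n]\setminus\{i\}}$, so that $\ell_i\ge\ell_{[n]}$, and put
$$
\Delta_i=\max_Q(\ell_i^\varrho-h)+(\ell_i^\varrho-\ell_i)(x_i).
$$
Both terms are nonnegative. The point $x_i$ is independent of $\ell_i$. By (6), we can therefore fix $\varrho$ so that the second term has mean at most $\delta^3/2$ for large $t$. The first term is at most $C_\varrho\int_{Q_1}(\ell_i-\ell_{[n]})\,dV$, which has mean $O(N^{-1/2})$ by exchangeability.

Thus $\mathbb E\Delta_i\le\delta^3$ for large $t$. By Markov's inequality, the set $I=\{i:\Delta_i\le\delta\}$ has the required size with probability at least $1-\delta$. For $i\in I$ we have $\ell_i\le h+\delta$ on $Q$ and $\ell_i(x_i)\ge h(x_i)-\delta$. Let $g_i$ attain the maximum defining $P_{[n]\setminus\{i\}}(x_i)$. ∎

We will use the following *level-shift principle*. For fixed $\varrho$, the random function $h$ lies in a fixed bounded and uniformly Lipschitz family on $Q$. For continuous $\phi$, the indicators of $\{h>\phi+\delta\}$ and $\{h>\phi\}$ are therefore separated by a member of a fixed compact subset of $C(Q)$. The same is true for sublevel sets. Hence, uniformly in $h$, two replacements are possible at the cost of a level shift $\delta$ and an additive error $\delta$:

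- the empirical measure of $x_1,\dots,x_n$ can whp be replaced by $p_t$;
- $\mathfrak m(w)$ can be replaced by $\mathfrak m(w_0)$ if $w$ is uniformly close enough to $w_0$.

### 4.2 The Monge–Ampère law

In this subsection $\mathcal D$ is hyperconvex, $p_t=p$ is admissible, and $t=\lfloor N^{1/d}\rfloor$.

**Proposition 7 (Upper bound).** Let $A\ge\max|v_p|$. For every compact $Q_0\subset\mathcal D$ and every $\varepsilon>0$, whp $\ell_{[N]}\le v_p+\varepsilon$ on $Q_0$.

*Proof.* Fix $\kappa\in(0,1)$ and a small $\delta>0$. Put $w_0=(1-\kappa)v_p$, so that $\mathfrak m(w_0)\le(1-\kappa)p$. Choose a pseudoconvex domain $\mathcal D'\Subset\mathcal D$ containing $S\cup\{v_p\le-\delta/2\}$. Apply Lemma 6 with $Q=\overline{\mathcal D'}$ and $n\le N$. Then choose $w$ smooth and strictly psh near $Q$, with $w_0\le w\le w_0+\delta$, and close enough to $w_0$ for the level-shift principle.

For a level $y\ge0$, put
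$$
J=\{i\in I:\ h(x_i)>w(x_i)+y+4\delta\},\qquad O=\{z\in\mathcal D':\ h>w+y+\delta\}.
$$
Since $h\le o(1)$, the set $O$ lies in the compact set $\{v_p\le-\delta/2\}$.

Let $g=\sum_{j\in J}\beta_jg_j$ with $\max_j|\beta_j|=|\beta_i|=1$. Because $w\ge-A$, the bounds (7) and (8) give
$$
|g(x_i)|e^{-tw(x_i)}\ge\tfrac12e^{t(y+3\delta)},\qquad |g|e^{-tw}\le ne^{t(y+2\delta)}\ \text{ on }\mathcal D'\setminus O. \tag{9}
$$
The first inequality shows that the $g_j$, $j\in J$, are linearly independent. With (F1) on $\mathcal D'$, it also gives $\|g\|_{tw}\ge C^{-1}t^{-d/2}e^{t(y+3\delta)}$. By the second inequality, every element of the span has a fraction $1-o(1)$ of its squared norm in $O$. Summing over an orthonormal basis of the span gives
$$
(1-o(1))\,|J|\le\int_Ob_t\,dV=t^d\big(\mathfrak m(w)(O)+o(1)\big). \tag{10}
$$
The last error term is uniform in $O$, by dominated convergence.

Put $F(y)=p\{h>w_0+y\}$. The level-shift principle gives $|J|/n\ge F(y+6\delta)-2\delta$ and $\mathfrak m(w)(O)\le(1-\kappa)F(y)+\delta$. Hence
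$$
F(y+6\delta)\le(1-\kappa)F(y)+4\delta. \tag{11}
$$
Iterate this $k=\lceil\delta^{-1/2}\rceil$ times. With probability at least $1-\delta-o(1)$, we obtain $F(6k\delta)\le(1-\kappa)^k+4\delta/\kappa$. Now $\ell_{[N]}\le\ell_{[n]}\le h$. Letting $\delta\to0$ and then $\kappa\to0$ shows that, for every $\varepsilon>0$,
$$
p\{\ell_{[N]}>v_p+\varepsilon\}\to0\quad\text{in probability.} \tag{12}
$$

It remains to pass to a uniform bound. Consider any sequence of realizations along which the measures in (12) tend to zero for every $\varepsilon$. By Lemma 5, each psh $L^1_{\rm loc}$ limit point $v$ satisfies $v\le v_p$ almost everywhere for $p=\mathfrak m(v_p)$. Also $-A\le v\le0$. The domination principle gives $v\le v_p$ everywhere. Since $v_p$ is continuous, Hartogs' lemma gives $\ell_{[N]}\le v_p+o(1)$ on $Q_0$. Together with (12), this proves the claim. ∎

**Theorem 8 (Monge–Ampère law).** Let $\mathcal D$ be a bounded hyperconvex domain and $p$ an admissible law. Let $L$ be a nonzero linear differential operator with holomorphic coefficients on $\mathcal D$. Let $\mathcal X_N$ be nonrandom closed subspaces of the Bergman space $A^2(\mathcal D)$ of codimension $o(N)$. For independent points with law $p$, put
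$$
P_N^0(z)=\max\{|Lu(z)|:\ u\in\mathcal X_N,\ \|u\|_{A^2}\le1,\ Lu(x_1)=\dots=Lu(x_N)=0\}.
$$
Then $N^{-1/d}\log P_N^0\to v_p$ in $L^1_{\rm loc}(\mathcal D)$, in probability.

*Proof.* Let $\mathcal F_t$ be the image under $L$ of the unit ball of $\mathcal X_N$. Take $\sigma_t=0$ and $A=\max|v_p|+3$. Proposition 7 gives the upper bound, so we prove the lower bound.

*Step 1: the weight.* We may assume that $\mathcal D$ lies in the unit ball. Fix compact sets with $S\subset Q_0\subset\operatorname{int}Q$ and $Q\subset\mathcal D$. Fix $\kappa\in(0,1)$ and put $w_0=v_p+\kappa(|z|^2-1)$. Then $w_0\le0$ and $\mathfrak m(w_0)\ge p+c_\kappa\,dV$ with $c_\kappa>0$.

Apply Lemma 6 with a small $\delta$ and $n\ge N$. Write $g_i=Lu_i$, with $u_i$ in the unit ball of $\mathcal X_N$. By Richberg's theorem, there is a smooth strictly psh $w$ on $\mathcal D$ with $w_0-\delta\le w\le w_0$, as close to $w_0$ as the level-shift principle requires.

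Let $m_L$ be the order of $L$, and put
$$
\mathfrak a(z)=\sum_{|\alpha|=m_L}a_\alpha(z)\,(2\partial w(z))^\alpha .
$$
By Fubini's theorem, adding $\operatorname{Re}(\xi\cdot z)$ to $w$ for a generic small $\xi$ makes $\mathfrak a\ne0$ almost everywhere. We choose $w$ with this property.

*Step 2: a subspace with small residuals.* For a level $y\in[0,1]$, put
$$
J=\{i\in I:\ h(x_i)\ge w(x_i)-y+2\delta\},\qquad W=\{u\in\mathcal X_N:\ Lu(x_i)=0\text{ for }i\in[n]\setminus J\}.
$$
By the choice of $A$, the bound (8) applies to every $i\in J$.

Let $u\in W$ have $\|u\|_{t(w-y)}=1$. Then $\|u\|_{A^2}\le1$. For $z\in Q$, write
$$
u(\zeta)=\tilde u(\zeta)\exp\big(t(w(z)-y)+2t\,\partial w(z)\cdot(\zeta-z)\big).
$$
On the ball $|\zeta-z|\le t^{-1/2}$, the modulus of the exponential factor is comparable to $e^{t(w(\zeta)-y)}$. Cauchy's estimates therefore give $|\partial^\alpha\tilde u(z)|\le Ct^{(d+|\alpha|)/2}$. By the Leibniz rule,
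$$
e^{-t(w(z)-y)}Lu(z)=t^{m_L}\big(\mathfrak a(z)\tilde u(z)+O(t^{(d-1)/2})\big). \tag{13}
$$

In particular, the numbers $\beta_i=Lu(x_i)/g_i(x_i)$ satisfy $|\beta_i|\le t^Ce^{-\delta t}$ for $i\in J$. The function $u'=u-\sum_{i\in J}\beta_iu_i$ lies in $\mathcal X_N$, has norm at most $2$, and satisfies $Lu'(x_i)=0$ for every $i\le n$. Hence $|Lu'|\le2P_{[n]}\le2e^{th}$ on $Q$. With (7), this gives
$$
|Lu|\le t^Ce^{th}\quad\text{on }Q. \tag{14}
$$

*Step 3: the dimension count.* Let $O=\{z\in Q:\ h<w-y-\delta\}$. On $O$, the left side of (13) is exponentially small by (14). So $|\mathfrak a(z)\tilde u(z)|\le Ct^{(d-1)/2}$ there.

Define $b_t^W$ like $b_t$ in (F1), with the supremum restricted to $W$. Neither density changes when a constant is subtracted from $w$. We have shown that
$$
t^{-d}b_t^W\le C\min\big(1,\ t^{-1}|\mathfrak a|^{-2}\big)\quad\text{on }O .
$$
The right side tends to zero in $L^1(Q)$. Since $b_t-b_t^W$ is nonnegative and has integral $\operatorname{codim}W$, (F1) gives
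$$
t^d\big(\mathfrak m(w)(O)-o(1)\big)\le\operatorname{codim}W\le n-|J|+o(N).
$$

Put $F(y)=p\{h<w_0-y\}$ and $V(y)=\operatorname{vol}(Q_0\cap\{h<w_0-y\})$. The level-shift principle gives
$$
\mathfrak m(w)(O)\ge F(y+3\delta)+c_\kappa V(y+3\delta)-\delta,\qquad \frac{n-|J|}{n}\le F(y-3\delta)+2\delta .
$$
Therefore
$$
c_\kappa V(y+3\delta)\le F(y-3\delta)-F(y+3\delta)+4\delta .
$$
Average over $y=6j\delta$ with $0\le j<k=\lceil\delta^{-1/2}\rceil$. The differences of $F$ telescope and $V$ is nonincreasing. Hence $c_\kappa V(6k\delta)\le1/k+4\delta$, with probability at least $1-\delta-o(1)$.

*Step 4: conclusion.* As $\delta\to0$, the norm $\|h-\ell_{[n]}\|_{L^1(Q_0)}$ tends to zero uniformly. Also $\ell_{[N]}\ge\ell_{[n]}$. Let $\delta\to0$ and then $\kappa\to0$. For every $\varepsilon>0$, the volume of $Q_0\cap\{\ell_{[N]}<v_p-\varepsilon\}$ then tends to zero in probability.

With the upper bound, $\ell_{[N]}\to v_p$ locally in measure. Since $A>\max|v_p|$, the same holds without truncation. For psh functions that are locally uniformly bounded above, this implies convergence in $L^1_{\rm loc}$. ∎

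### 4.3 The exact exponent for a fixed sampling law

For a law $p$ on $\overline\Omega$ that is admissible in $D$, put $\Gamma(p)=-\max_{\overline\Omega}v_p>0$.

**Theorem 9 (Exact error exponent).** Assume (A1)–(A3). Use fixed-law sampling with an admissible law $p$. Let $M/N\to\infty$ and $\tau=aN^{1/d}$, where $a\ge\max|v_p|$ is fixed. Then the following hold as $N\to\infty$.

(i) In probability, $N^{-1/d}\log\sup_{u\in\mathcal B_1}|L(u-\hat u)|$ converges to $v_p$ in $\mu$-measure on $\Omega$.

(ii) In probability,
$$
N^{-1/d}\log\sup_{u\in\mathcal B_1}\|u-\hat u\|_{L^2(\mu)}\ \longrightarrow\ -\Gamma(p).
$$

(iii) For every $\varepsilon>0$, whp every reconstruction map that uses the same interior and boundary data has worst-case $L^2$ error at least $\exp(-(\Gamma(p)+\varepsilon)N^{1/d})$ on $\mathcal B_1$.

*Proof.* We work in the coordinates of Lemma 1(a). Condition on the features. Apply Proposition 7 with $\mathcal F_t=\{Lu_c:\|c\|_M\le1\}$, $\sigma_t=e^{-\tau}$ and $A=a$. Whp, the function $P$ of Lemma 4 is at most $e^{t(v_p+\varepsilon)}$ on $\overline\Omega$. Also $e^{-\tau}\le e^{tv_p}$. Lemma 4 with $s=1$ gives the upper bounds in (i) and (ii).

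For the lower bounds, apply Theorem 8 with $\mathcal X_N=\{u:Bu(y_j)=0\text{ for all }j\}$. Its extremal functions have zero data, so $\hat u=0$ for each of them. By Lemmas 1(c) and 5, the truncated logarithms of $P_N^0$ converge to $v_p$ in $L^1(\mu)$. This proves (i).

It also shows that whp some $u\in\mathcal B_1$ with zero data has $\max_{\overline\Omega}|Lu|\ge e^{-(\Gamma(p)+\varepsilon)t}$. Apply (2) with $k$ a large multiple of $t$ to get $\|u\|_{L^2(\mu)}\ge e^{-(\Gamma(p)+2\varepsilon)t}$. No reconstruction map distinguishes $u$ from $-u$. This proves (iii) and the lower bound in (ii). ∎

By the last sentence of Proposition 3, the upper bounds also hold for each fixed solution holomorphic on $D$, and so for every entire solution.

**Proposition 10 (The optimal law).** Every admissible law $p$ on $\overline\Omega$ satisfies $\Gamma(p)\le\Gamma_*$, with equality exactly when $p=p_*$. In particular, $\Gamma(p)<\Gamma_*$ for uniform sampling and for every bounded density.

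*Proof.* The definition of $U$ gives $v_p\le\Gamma(p)(U-1)$. By (F4) with $\phi=-1$, we get $(\Gamma(p)/\Gamma_*)^d\le1$. Lemma 1(b) gives $\Gamma(p_*)=\Gamma_*$.

Suppose that $\Gamma(p)=\Gamma_*$. For $g\in H^\infty(D)$, apply (F4) with $\phi=\pm\operatorname{Re}g-\|g\|_\infty$, and do the same for $ig$. This gives $\int g\,dp=\int g\,dp_*$. Polynomials in $\iota(z)$ belong to $H^\infty(D)$. They are dense in $C(\overline\Omega)$, by Runge's theorem in each variable and the Weierstrass theorem. Hence $p=p_*$. The last claim follows from Lemma 1(d). ∎

### 4.4 The threshold for residual-Christoffel sampling

The Christoffel law changes with $\tau$, so Theorem 9 does not apply to it. Lemma 6 does apply, thanks to the following bounds, which are proved in Appendix A.

**Lemma 11 (Bounds on the score).** For every realization of the features, and uniformly in it:

(a) $K_\gamma\le\tau^C$ on $\Omega$, and $K_\gamma\le C_\zeta\tau^d$ at distance at least $\zeta$ from $\partial\Omega$;

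(b) $\int_{\operatorname{dist}(x,\partial\Omega)<\zeta}K_\gamma\,d\mu\le C\tau^{d-1}\big(1+\tau/\log(1/\zeta)\big)$ for small $\zeta$;

(c) $d_\gamma\le(1+o(1))(\tau/\Gamma_*)^d$.

If $M/\tau^d\to\infty$, then whp also:

(d) $\tau^{-d}K_\gamma\ge C^{-1}|a_\alpha|^2-o(1)$ uniformly on $\Omega$, for every $|\alpha|=m_L$.

**Theorem 12 (Sharp threshold).** Assume (A1)–(A3). Let $\tau\to\infty$ and $M/\tau^d\to\infty$. Fix $s,\varepsilon_0\in(0,1)$.

(i) Use ridge residual-Christoffel sampling with $N=\lceil(1+\varepsilon_0)d_\gamma\rceil$. For every $\varepsilon>0$, whp
$$
\sup_{u\in\mathcal B_s}\|u-\hat u\|_{L^2(\mu)}\le e^{-(s-\varepsilon)\tau},
$$
uniformly over all data errors bounded by $e^{-s\tau}$.

(ii) Every deterministic method that uses at most $(1-\varepsilon_0)d_\gamma$ exact continuous linear measurements of $u$, even adaptively, has worst-case $L^2$ error at least $\exp(-s(1-\varepsilon_0)^{1/d}\tau-o(\tau))$ on $\mathcal B_s$.

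(iii) Fix $C_0>0$ and a bounded density on $\Omega$. Use at most $C_0d_\gamma$ independent interior points from this density, together with the boundary grid, and allow data errors bounded by $e^{-s\tau}$. There is $\beta>0$ such that whp every reconstruction map has worst-case $L^2$ error at least $e^{-(s-\beta)\tau}$ on $\mathcal B_s$.

*Proof.* (i) Condition on features for which Proposition 3 and Lemma 11(d) hold. Some leading coefficient $a_\alpha$ is nonzero almost everywhere on $\Omega$, so $d_\gamma\asymp\tau^d$. Put $t=\tau$ and $p_t=K_\gamma\mu/d_\gamma$.

The sequence $(p_t)$ is regular. Indeed, Lemma 11(b) makes the mass of a thin boundary layer small. Outside that layer $p_t\le C_\zeta\mu$, and $\mu$ is regular by Lemmas 1(c) and 5.

Apply Lemma 6 with
$$
\mathcal D=D_{1/2},\quad Q=S=\overline\Omega,\quad \mathcal F_t=\{Lu_c:\|c\|_M\le1\},\quad A=1,\quad \sigma_t=e^{-t},\quad n\le N .
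$$
For $y\ge0$, put
$$
J=\{i\in I:\ h(x_i)>-1+y+4\delta\},\qquad O=\{x\in\Omega:\ h>-1+y+\delta\}.
$$
Fix a coefficient vector of $\|\cdot\|_M$-norm at most one for each $g_j$, $j\in J$. Let $c$ be a combination of these vectors whose largest multiplier has modulus one. Then $g=Lu_c$ satisfies (9) on $\Omega$ with $w\equiv-1$. By Lemma 11(a),
$$
\|c\|_\gamma\ge t^{-C}e^{t(-1+y+3\delta)} .
$$
On the other hand, $|g|\le ne^{t(-1+y+2\delta)}$ on $\Omega\setminus O$, and $e^{-t}\|c\|_M\le ne^{-t}$. Thus $\int_O|Lu_c|^2d\mu\ge(1-o(1))\|c\|_\gamma^2$ on a space of dimension $|J|$. Summing over an orthonormal basis gives the analogue of (10):
$$
(1-o(1))\,|J|\le\int_OK_\gamma\,d\mu=d_\gamma\,p_t(O).
$$

Since $n/d_\gamma\to1+\varepsilon_0$, the function $F(y)=p_t\{h>-1+y\}$ satisfies (11) with $1-\kappa=(1+\varepsilon_0)^{-1}$. The same iteration shows that the set $E=\{x\in\Omega:P(x)>e^{-(1-\varepsilon)t}\}$ has $p_t(E)\to0$ in probability. By Lemma 11(c) and (d), also $\mu(E)\to0$ in probability.

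Apply (4), with $k=\lceil2t\rceil$, to each function in the definition of $P$. Whp, $\max_{\overline\Omega}P\le e^{-(1-2\varepsilon)t}$. The weights satisfy the hypotheses of Lemma 4 by Lemma 11(a). That lemma gives (i), since $\varepsilon$ is arbitrary.

(ii) Consider the measurements that the method makes when every answer is zero. By (F2) and Lemma 11(c), their common kernel contains some $u\in\mathcal B_s$ with
$$
\max_{\overline\Omega}|u|\ge\exp\big(-s(1-\varepsilon_0)^{1/d}\tau-o(\tau)\big).
$$
Inequality (2) transfers this bound to $L^2$. The method does not distinguish $u$ from $-u$.

(iii) We use the boundary mechanism known for equispaced points on an interval [11, 24]. Let $x_0\in\overline\Omega$ be a point farthest from the origin, and put $\nu(x)=x_0\cdot(x_0-x)/|x_0|\ge0$. The cap $\Omega_\zeta=\Omega\cap\{\nu<\zeta\}$ has volume $O(\zeta^{(d+1)/2})$. Whp, its closure therefore contains at most $C\zeta^{(d+1)/2}\tau^d$ interior and boundary nodes.

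Let $T$ be the Chebyshev polynomial of degree $\lfloor\kappa\tau\rfloor$ for the interval $[\zeta,\max_{\overline\Omega}\nu]$, evaluated at $\nu(x)$. Fix $\kappa>0$, independently of small $\zeta$, so that $|T|\le e^{s\tau}$ on $D_s$. On $\Omega_{\zeta/2}$ we have $|T|\ge e^{4\beta\tau}$ for large $\tau$, with $\beta\asymp\sqrt\zeta$.

By counting dimensions, there is a nonzero polynomial $q$ of degree $k\le C\zeta^{(d+1)/(2d)}\tau$ such that all data of $Tq$ at the nodes in the cap vanish. Normalize it by $\|q\|_{L^2(\Omega_{\zeta/2},\mu)}=1$. The set $\Omega_{\zeta/2}$ contains a ball of radius comparable to $\zeta$. Hence $q$ and its derivatives up to order $r$ are bounded on $D_s$ by $\tau^C(C/\zeta)^{k+C}$. For small fixed $\zeta$ this is at most $e^{\beta\tau}$, because $\zeta^{(d+1)/(2d)}\log(1/\zeta)=o(\sqrt\zeta)$.

For large $\tau$, the function $u=e^{-(s+2\beta)\tau}Tq$ therefore belongs to $\mathcal B_s$ and has $\|u\|_{L^2(\mu)}\ge e^{-(s-2\beta)\tau}$. By Markov's inequality for $T$, its data outside the cap are at most $\tau^Ce^{-(s+\beta)\tau}\le e^{-s\tau}$. So both $u$ and $-u$ are consistent with zero data. ∎

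**Remark 13 (Scope of the threshold).** The method in Theorem 12(i) does not depend on $s$. It therefore uses the asymptotically minimal number of equations, up to the factor $1+\varepsilon_0$, for every class $\mathcal B_s$ with $s<1$. The stability proved here is subexponential. It does not imply the bounded condition number that [20] obtains with logarithmic oversampling.

## 5 Conclusion and outlook

For analytic scalar problems satisfying (A1)–(A3), the law of independent collocation points determines the worst-case error exponent of tanh random feature collocation through a Monge–Ampère equation. Every fixed bounded density is strictly suboptimal. Residual-Christoffel sampling needs asymptotically only one point per effective dimension to reach the best exponent available from linear measurements.

The results are asymptotic, give no rate for the $o(1)$ terms, and assume $M/N\to\infty$. They do not cover sine features or systems, and no numerical experiments are reported. A natural next question is the regime $M\asymp N$, where the feature density should enter the exponent alongside the collocation density.

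## Appendix A Proofs of the auxiliary results

Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$, and put $q(\omega,\sigma)=\frac\pi2\|(\omega,-\sigma)\|_\Theta$ for $(\omega,\sigma)\in\mathbb R^d\times\mathbb R$. Let $\Lambda\subset\mathbb R^{d+1}$ be the open convex set with support function $q$. Solving $\theta\cdot(z,1)=i\pi/2$ shows that $x+iy\in D$ exactly when $\omega\cdot y<q(\omega,\omega\cdot x)$ for all unit vectors $\omega$. Comparing support functions gives
$$
D=\{(1+i\eta_0)x+i\eta:\ x\in\mathbb R^d,\ (\eta,\eta_0)\in\Lambda\}. \tag{15}
$$

### Proof of Lemma 1

(a) By (15), $D$ is connected and $|\operatorname{Im}z_j|\le C(1+|\operatorname{Re}z_j|)$ on $D$. For $R\ge2C$ this gives $|z_j-iR|\asymp1+|z_j|$, so $\iota(D)$ is bounded.

For $\theta\in\Theta$, the function $\xi_\theta=1-\theta\cdot(z,1)/(i\pi/2)$ omits $(-\infty,0]$ on $D$. Hence
$$
\phi_0=\max_{\theta\in\Theta}\left|\frac{\sqrt{\xi_\theta}-1}{\sqrt{\xi_\theta}+1}\right|-1
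$$
is continuous, psh and negative. It tends to zero at finite boundary points, where some $\xi_\theta$ tends to zero. It also tends to zero at infinity, where $\max_\theta|\xi_\theta|\to\infty$.

(b) The compact set $\overline\Omega$ is pluriregular, because each of its points lies in a parallelepiped contained in it. Hence $U$ is continuous and psh, tends to $1$ at the boundary, and $\mathfrak m(U)$ is supported in $\overline\Omega$ [17, Sections 4.5 and 5.3].

Let $\phi$ be continuous and psh on $\mathbb C^d$, with $\phi\le0$ on $\overline\Omega$. Choose $\kappa>0$ with $\kappa\phi<1/2$ on $\{U\le3/4\}$. The function that equals $\max(\kappa\phi,2U-1)$ on $D_{3/4}$ and $2U-1$ elsewhere competes in the definition of $U$. Therefore
$$
U\ge\kappa\phi\quad\text{on }D_{3/4}. \tag{16}
$$
Real compact sets are polynomially convex, so (16) gives $\{U=0\}=\overline\Omega$.

(c) The measure $\mathfrak m(\sum_j|\operatorname{Im}z_j|)$ is a positive multiple of Lebesgue measure on $\mathbb R^d$. So $p\le\mathfrak m(\phi)$ for a Lipschitz psh function $\phi$, which we take negative near $\overline\Omega$. Exhaust $D$ by smooth strictly pseudoconvex domains $\mathcal D_j\supset\overline\Omega$. After subtracting a constant, glue $\phi$ to a large multiple of a defining function of $\mathcal D_j$. By (F5), the equation $\mathfrak m(v_j)=p$ has a continuous solution on $\mathcal D_j$ with zero boundary values.

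Gluing to a large multiple of $\phi_0$ instead gives a continuous subsolution $\underline v$ on $D$ with zero boundary limit. For $k>j$, the comparison principle gives
$$
\underline v\le v_k\le v_j\le v_k-\min_{\partial\mathcal D_j}\underline v\quad\text{on }\mathcal D_j .
$$
So the $v_j$ converge locally uniformly, and their limit is the required potential.

(d) Let $\phi(z)=\sum_j\mathrm g_j(z_j)$, where $\mathrm g_j$ is the Green function, with pole at infinity, of the $j$th coordinate projection of $\overline\Omega$. Both sides of (16) vanish on $\overline\Omega$. On the contact set of two ordered bounded psh functions, the larger one has the larger Monge–Ampère measure [15]. Hence $\mathfrak m(U)\ge\kappa^d\mathfrak m(\phi)$ on $\overline\Omega$. The measure $\mathfrak m(\phi)$ is a product of arcsine laws, and its density is unbounded on $\Omega$. ∎

### Proof of Proposition 3

Step 1 is the usual $\bar\partial$ proof of the Bernstein–Walsh theorem. Step 2 is a version, with real directions, of the Cauchy–Fantappiè representation [1]. It suffices to prove the bounds with a fixed multiple of $\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

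*Step 1: extension to $D$.* Put $\chi(z)=\prod_j(z_j-iR)^{-5}$. Let $\chi_0\in C_c^\infty(D_s)$ equal one near $\{U\le s-\varepsilon\}$. On $\iota(D)$, solve $\bar\partial v=(u/\chi)\bar\partial\chi_0$ by Hörmander's estimate, with $\|v\|_{\tau U}\le Ce^{-(s-\varepsilon)\tau}$. The constant depends on $u$ only through its maximum on $\operatorname{supp}\chi_0$.

The function $F=\chi_0u-\chi v$ is holomorphic on $D$. Since $U<1$ on $D$ and $U<\varepsilon$ near $\overline\Omega$,
$$
H:=\|F/\chi\|_{A^2(\iota(D))}\le Ce^{(1-s+\varepsilon)\tau},\qquad \|u-F\|_{C^r(\overline\Omega)}\le Ce^{-(s-2\varepsilon)\tau}. \tag{17}
$$
Fix a small $\kappa>0$. The points (15) with $(\eta,\eta_0)\in(1-\kappa)\overline\Lambda$ stay at a positive distance from $\partial D$. By the mean value inequality, they satisfy
$$
|F(z)|+|\nabla F(z)|\le C_\kappa H\prod_j(1+|z_j|)^{-3}. \tag{18}
$$

*Step 2: a superposition of double poles.* For a unit vector $\omega$, define
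$$
F_\omega(\sigma)=(1+i\eta_0)^d\int_{\mathbb R^d}\frac{F(\zeta)\,dx}{(\omega\cdot\zeta-\sigma)^d},\qquad \zeta=(1+i\eta_0)x+i\eta,
$$
using any $(\eta,\eta_0)\in\Lambda$ with $\operatorname{Im}\sigma<\omega\cdot\eta+\eta_0\operatorname{Re}\sigma$. These pairs form a convex set. The derivatives of the right side in $\eta$ and $\eta_0$ are integrals of divergences, and they vanish by (18). So $F_\omega$ is well defined and holomorphic on $\{\operatorname{Im}\sigma<q(\omega,\operatorname{Re}\sigma)\}$.

Suppose that $\operatorname{Im}\sigma\le(1-2\kappa)q(\omega,\operatorname{Re}\sigma)$. Choose the pair in $(1-\kappa)\overline\Lambda$ that maximizes $\omega\cdot\eta+\eta_0\operatorname{Re}\sigma$. Then $|\omega\cdot\zeta-\sigma|\ge(1+|\sigma|)/C_\kappa$, so $|F_\omega(\sigma)|\le C_\kappa H/(1+|\sigma|)$. On this region, the primitive $\widetilde F_\omega$ that vanishes at zero is bounded by $C_\kappa H\log(2+|\sigma|)$.

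Write Fourier inversion in polar coordinates, and shift the spatial integral to $\mathbb R^d+i\delta\omega$ for a small $\delta>0$. Integrating over the radius gives $F(x)=c_d\int_{S^{d-1}}F_\omega(\omega\cdot x)\,d\omega$ for real $x$, with a dimensional constant $c_d$. Cauchy's formula for the derivative of $\widetilde F_\omega$ then gives
$$
F(x)=c_d'\int_{S^{d-1}}\int_{\operatorname{Im}\sigma=(1-2\kappa)q(\omega,\operatorname{Re}\sigma)}\frac{\widetilde F_\omega(\sigma)}{(\sigma-\omega\cdot x)^2}\,d\sigma\,d\omega .
$$

On the contour, put $\lambda=\pi/(2\operatorname{Im}\sigma)$ and $\theta=\lambda(\omega,-\operatorname{Re}\sigma)$. Then $\theta\in\Theta':=\Theta/(1-2\kappa)$ and $\lambda(\omega\cdot x-\sigma)=\theta\cdot X-i\pi/2$. Also $\lambda\le C/(1+|\sigma|)$. Therefore
$$
F(x)=\int_{\Theta'}\frac{d\nu(\theta)}{(\theta\cdot X-i\pi/2)^2} \tag{19}
$$
for a complex measure $\nu$ of total variation at most $C_\kappa H$.

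*Step 3: from poles to tanh.* Let $R_0(y)=2y/(y^2+\pi^2/4)$. The partial fraction expansion of tanh reads $\tanh y=\sum_{k\text{ odd}}k^{-1}R_0(y/k)$, where $k\ge1$. Inversion with the Möbius function $\boldsymbol\mu$, and a direct calculation, give
$$
R_0(y)=\sum_{k\text{ odd}}\frac{\boldsymbol\mu(k)}k\tanh\frac yk,\qquad \Big(y+\frac{i\pi}2\Big)R_0'(y)+R_0(y)=\frac{-i\pi}{(y-i\pi/2)^2}.
$$
Put $\varphi_x(\theta)=\tanh(\theta\cdot X)$. Then
$$
R_0(\theta\cdot X)=\sum_{k\text{ odd}}\frac{\boldsymbol\mu(k)}k\big(\varphi_x(\theta/k)-\varphi_x(0)\big).
$$
The terms of this series and their $\theta$-gradients are $O(k^{-2}\|\varphi_x\|_{C^1(\Theta')})$. The operators $y\,\partial_y$ and $\partial_y$ correspond to $\theta\cdot\nabla_\theta$ and $\partial_{\theta_{d+1}}$. So (19) becomes $F(x)=\mathcal T\varphi_x$, where $\mathcal T$ is a linear functional on $C^1(\Theta')$ of norm at most $C_\kappa H$.

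*Step 4: random parameters.* By analyticity, there is a real polynomial $\Pi(\theta,x)$ of degree at most $C_1\tau$ that approximates $\varphi_x(\theta)$ in $C^{r+1}(2\Theta\times\overline\Omega)$ within $e^{-3\tau}$. The real span $\mathcal S$ of the functions $\Pi(\cdot,x)$ has dimension $O(\tau^d)$.

By (F3), there is $\eta=\eta(\varepsilon)>0$, independent of $\kappa$, with the following property. Every $\phi\in\mathcal S$ satisfies $|\phi|\ge e^{-\varepsilon\tau}\max_{\Theta'}|\phi|$ on a subset of $\Theta'$ of relative volume at least $2\eta$. Fix $\kappa$ so small that $\Theta'\setminus\Theta$ has relative volume at most $\eta$. These subsets then have $\rho$-measure bounded below.

The sets $\{|\phi|\ge y\}$ with $\phi\in\mathcal S$ form a class of VC dimension $O(\tau^d)=o(M)$. By the uniform law of large numbers [25], whp each of the above subsets contains a fixed fraction of the $\theta_m$. With Markov's inequality for polynomials, this gives
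$$
\|\phi\|_{C^1(\Theta')}\le e^{2\varepsilon\tau}\Big(\frac1M\sum_m|\phi(\theta_m)|^2\Big)^{1/2}\qquad(\phi\in\mathcal S).
$$
By the Riesz representation theorem, $\mathcal T\phi=\sum_mc_m\phi(\theta_m)$ on $\mathcal S$, with $\|c\|_M\le CHe^{2\varepsilon\tau}$. Replacing $\Pi$ by $\varphi_x$ on both sides gives $\|F-u_c\|_{C^r(\overline\Omega)}\le CHe^{(2\varepsilon-3)\tau}$. Together with (17), this proves the proposition. ∎

### Proof of Lemma 11

(a) If $\|c\|_\gamma\le1$, then $\|Lu_c\|_{L^2(\mu)}\le1$, and $|Lu_c|\le Ce^\tau$ on a fixed complex neighborhood of $\overline\Omega$. Apply (2) and (3) with $k=\lceil2\tau\rceil$.

For (b) and (c) we use a trace bound. Suppose that every $\psi_m$ lies within $Ce^{-\tau}$, in $L^2(E,\mu)$, of one space of dimension $k$. Orthogonal projection splits the Gram matrix on $E$ as $G_1+G_2$, where
$$
0\preceq G_1\preceq G,\qquad \operatorname{rank}G_1\le k,\qquad G_2\succeq0,\qquad \operatorname{tr}G_2\le C\gamma .
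$$
Hence
$$
\int_EK_\gamma\,d\mu=\operatorname{tr}\big((G_1+G_2)(G+\gamma I)^{-1}\big)\le k+C. \tag{20}
$$

(b) The boundary layer is covered by finitely many sets $\{Y(\xi)+y\,n(\xi):|y|\le\zeta\}$. Here $n$ is the unit normal, and $\xi$ ranges over a slightly enlarged cube. In these coordinates, every $\psi_m$ is within $Ce^{-\tau}$ of a polynomial of degree $C\tau$ in $\xi$ and degree $C\tau/\log(1/\zeta)$ in $y$. Apply (20).

(c) For each $s<1$, the $\psi_m$ are uniformly bounded on $D_s$. By (F2), we can apply (20) with $E=\Omega$ and $k=(1+o(1))(\tau/(s\Gamma_*))^d$. Let $s\to1$.

(d) Choose a Schwartz function $\phi$ with compactly supported Fourier transform such that $\partial^{\alpha'}\phi(0)=\delta_{\alpha\alpha'}$ for $|\alpha'|\le m_L$. For $x\in\Omega$, put $u(z)=(\kappa\tau)^{-m_L}\phi(\kappa\tau(z-x))$. Then $Lu(x)=a_\alpha(x)$ and $\|Lu\|_{L^2(\mu)}\le C\tau^{-d/2}$.

For small fixed $\kappa$, we have $|u|\le Ce^{\tau/8}$ on $D_{3/4}$. Proposition 3 with $s=3/4$ gives, simultaneously for all $x$, a vector $c$ with $\|c\|_M\le e^{\tau/2}$ and $\|u-u_c\|_{C^r(\overline\Omega)}\le e^{-\tau/2}$. Thus $\|c\|_\gamma^2\le C\tau^{-d}$ and $Lu_c(x)=a_\alpha(x)+o(1)$. The extremal description of $K_\gamma$ gives the claim. ∎
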